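# The Minimax Rate of Off-Policy Evaluation under Realizability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Off-policy evaluation in large Markov decision processes usually relies on two function classes: a class $\mathcal W$ containing the occupancy density ratio and a class $\mathcal Q$ containing the value function. Under these realizability assumptions, the standard error guarantee scales as $\sqrt{\log(|\mathcal W||\mathcal Q|)/n}$, and the optimal rate has not been known. We determine it up to universal constants. For ratios bounded by $C$ and discount factor $\gamma$, the minimax error for the normalized policy value is
$$\min\left\{1,\ \sqrt{\frac{C}{(1-\gamma)n}}+\frac{C\log|\mathcal W|}{(1-\gamma)n}\right\}.$$
The ratio class enters only at second order, and the value class does not enter at all. The upper bound holds for an arbitrary finite $\mathcal W$, with no completeness condition and no model for the value function. The lower bound holds even when $|\mathcal Q|=2$. Given any consistent estimate of the value function, our estimator is also semiparametrically efficient when $\log|\mathcal W|=o(\sqrt n)$, and this threshold is sharp.

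## 1 Introduction

Off-policy evaluation is the task of estimating the value of a policy from data collected in some other way. It is a basic step in offline reinforcement learning. Since importance weights for whole trajectories grow exponentially with the horizon, many methods instead model the ratio $w^\star$ between the occupancy measure of the target policy and the data distribution (Liu et al., 2018; Nachum et al., 2019). The ratio is commonly paired with a model of the value function $q^\star$, either in a minimax objective (Uehara et al., 2020; Jiang and Huang, 2020) or in a doubly robust estimator (Kallus and Uehara, 2022; Tang et al., 2020).

The statistical limits of this approach are only partly understood. Suppose that $w^\star\in\mathcal W$ and $q^\star\in\mathcal Q$ for given finite classes. Minimax weight and value learning then have error of order $\sqrt{\log(|\mathcal W||\mathcal Q|)/n}$, times factors depending on coverage and horizon (Uehara et al., 2020). Uehara et al. (2021) obtain fast nuisance rates and first-order efficiency by adding completeness conditions, which require the classes to contain images under Bellman operators.

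Van der Laan and Kallus (2026) show that ratio realizability suffices without completeness, by iterating Kullback–Leibler projections. Reweighting by a fitted ratio, however, inherits the error of that ratio at first order. The usual doubly robust correction removes this error only when $q^\star$ is also estimated accurately.

On the negative side, Foster et al. (2022) show that value realizability and coverage are insufficient; see also Jia et al. (2024). The instances of Foster et al. have $S$ states and $e^{\Theta(S)}$ possible ratios, and are shown to need $\Omega(S^{1/3})$ samples. This gives a lower bound of order $(\log|\mathcal W|)^{1/3}$ at constant accuracy. To our knowledge, the optimal dependence on either class has remained open.

We settle this question. Write $\kappa=1-\gamma$ and normalize values to $[0,1]$. We show that
$$n\ \asymp\ \frac C\kappa\left(\frac1{\alpha^2}+\frac{\log|\mathcal W|}{\alpha}\right) \tag{1}$$
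samples are necessary and sufficient, in the worst case, for small error $\alpha$. No logarithmic factors are hidden. The answer is the same whether $q^\star$ is unrestricted or known to be one of two functions.

The closest results of this form concern one-step problems. For the partially linear model with well-specified nuisance classes of critical radii $s_1$ and $s_2$, the optimal error is $n^{-1/2}+\min\{s_1^2,s_2^2\}$ (Gu et al., 2026; Gu, 2026; Hu and Simchi-Levi, 2026). Gu (2026) also treats average treatment effects. In the partially linear model, then, it is enough for either class to be small. By (1), one half of this principle survives over an infinite horizon, at a cost linear in $1/\kappa$, and the other half fails.

### 1.1 Technical contributions

Our estimator makes one pass through the data. Before each observation it forecasts a ratio $\hat w$ and a value function $q$, and it averages the resulting doubly robust scores. The bias of a score is proportional to the correlation between $\hat w-w^\star$ and the Bellman residual of $q$. With no model for $q^\star$, that residual cannot be made small. We instead make it nearly uncorrelated with $\hat w-w$ for every $w\in\mathcal W$.

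Two obstacles arise that are absent in one-step problems. First, $w^\star$ is defined by a fixed-point equation whose operator can be unbounded in $L^2$ of the data distribution. Second, bounding the ratio error and the Bellman residual separately loses powers of the horizon.

Our main contribution is a score for each candidate ratio that overcomes both (Lemma 10). A suitable weighted average of these scores is nonpositive for every possible observation. The mean score of the true ratio, on the other hand, is at least the signed bias plus a nonnegative energy, and the same energy controls the second moment of the score. Multiplicative weights then bound the cumulative bias by $O(C\log|\mathcal W|)$.

We build on several known ideas:

- Choosing forecasts so that a mixture of tests cannot gain is defensive forecasting (Vovk et al., 2005). The weight update is Prod (Cesa-Bianchi et al., 2007).
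- Decorrelating residuals from candidate ratios appears in Kim et al. (2022) and, at second order, in Gu (2026). Averaging sequentially fitted scores follows Luedtke and van der Laan (2016).
- Data processing was used to control occupancy errors by Huang et al. (2023) and van der Laan and Kallus (2026).
- Lemma 11 adapts the total-variance argument of Azar et al. (2013). Appendix C uses the on-policy stability of temporal differences (Tsitsiklis and Van Roy, 1997).

The lower bound modifies the planted-set instances of Foster et al. (2022). We use a small family of pairwise independent planted sets. As in the mixture constructions of Robins et al. (2009) and Jin and Syrgkanis (2025), the observation density is affine in a hidden sign while the target is shifted.

### 1.2 Notation

For a signed measure, $\|\cdot\|_1$ is the total mass of its absolute value. The measure with density $w$ with respect to $\mu$ is written $w\mu$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only universal constants. We write $\mathbb E_t$ for expectation given the first $t-1$ observations. All functions are measurable.

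## 2 Off-policy evaluation under realizability

Let $\mathcal Z$ be a space of state-action pairs $z=(s,a)$. An unknown kernel $P(\cdot\mid z)$ generates a reward $r\in[0,1]$ and a next state $s'$. We know the target policy $\pi$, the discount factor $\gamma\in[0,1)$, and the law $\nu$ of the initial pair under $\pi$.

With $P^\pi$ the induced transition kernel on $\mathcal Z$, define
$$d=\kappa\sum_{h\ge0}\gamma^h\,\nu(P^\pi)^h,\qquad q^\star(z)=\kappa\,\mathbb E^\pi\Big[\sum_{h\ge0}\gamma^hr_h\,\Big|\,z_0=z\Big].$$
The target is the normalized value $J=\mathbb E_\nu q^\star=\mathbb E_d\,r$. Here $\mathbb E_d$ denotes expectation over $z\sim d$ and $(r,s')\sim P(\cdot\mid z)$.

We observe $n$ independent tuples $(z_t,r_t,s_t')$, where $z_t\sim\mu$ for an unknown $\mu$ and $(r_t,s_t')\sim P(\cdot\mid z_t)$. We are given a nonempty finite class $\mathcal W$ of functions $\mathcal Z\to[0,C]$, where $C\ge1$. We are also given a finite, possibly empty, class $\mathcal Q$ of functions $\mathcal Z\to[0,1]$. Their approximation errors are
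$$\varepsilon_{\mathcal W}=\min_{w\in\mathcal W}\|w\mu-d\|_1,\qquad \varepsilon_{\mathcal Q}=\min_{f\in\mathcal Q}\mathbb E_d|f-q^\star|.$$
*Ratio realizability* means that $\varepsilon_{\mathcal W}=0$, that is, $d=w^\star\mu$ for some $w^\star\in\mathcal W$. *Value realizability* means that $q^\star\in\mathcal Q$.

## 3 Main results

Define the minimax risk
$$\mathfrak M_n(N,M)=\sup_{|\mathcal W|\le N,\ |\mathcal Q|\le M}\ \inf_{\hat J}\ \sup_{(P,\mu):\ \varepsilon_{\mathcal W}=0,\ q^\star\in\mathcal Q}\mathbb E|\hat J-J|.$$
The outer supremum also ranges over $\mathcal Z$, $\pi$ and $\nu$, with $C$ and $\gamma$ fixed. We write $M=\infty$ when nothing is assumed about $q^\star$.

The estimator $\hat J$ in Theorems 1 and 4 is constructed in Section 4.2. We have not optimized constants.

**Theorem 1.** For every $(P,\mu)$, all classes $\mathcal W$ and $\mathcal Q$, and every $\xi\in(0,1)$, with probability at least $1-\xi$,
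$$|\hat J-J|\le\sqrt{\frac{10\,C\log(5/\xi)}{\kappa n}}+\frac{3900\,C\log(20|\mathcal W|/\xi)}{\kappa n}+\frac{27\,\varepsilon_{\mathcal W}}{\kappa}.$$

**Theorem 2.** Let $\gamma\ge1/2$, $C\ge4$, $N\ge2$ and $n\ge1$. There are classes with $|\mathcal W|\le N$ and $|\mathcal Q|=2$, and a family of finite decision processes satisfying both realizability conditions, with the following property. Every estimator, even one that knows $\mu$, has error
$$\gtrsim\ \min\left\{1,\ \sqrt{\frac C{\kappa n}}+\frac{C\log N}{\kappa n}\right\}$$
with probability at least $1/4$ on some member of the family.

Clipping $\hat J$ to $[0,1]$ and integrating the tail bound in Theorem 1 gives the matching upper bound in expectation.

**Corollary 3.** For $\gamma\ge1/2$, $C\ge4$, $N\ge2$ and $2\le M\le\infty$,
$$\mathfrak M_n(N,M)\asymp\min\left\{1,\ \sqrt{\frac C{\kappa n}}+\frac{C\log N}{\kappa n}\right\}.$$

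A value class cannot improve this rate, but it can reduce the variance. Let
$$\varphi_t=\kappa^{-1}w^\star(z_t)\big(\kappa r_t+\gamma q^\star(s_t',\pi)-q^\star(z_t)\big),$$
where $f(s',\pi)$ denotes the mean of $f(s',a')$ over $a'\sim\pi(\cdot\mid s')$. This is the efficient influence function of Kallus and Uehara (2022).

**Theorem 4.** If $\varepsilon_{\mathcal W}=0$ and $\mathcal Q$ is nonempty, then
$$\mathbb E\Big|\hat J-J-\frac1n\sum_{t=1}^n\varphi_t\Big|\lesssim\frac{C\log(2|\mathcal W|)}{\kappa n}+\frac{C\sqrt{\log(2|\mathcal W||\mathcal Q|)}}{\kappa^{3/2}n}+\frac1\kappa\sqrt{\frac{C\varepsilon_{\mathcal Q}}n}.$$

For fixed $C$ and $\gamma$, the right side is $o(n^{-1/2})$ whenever
$$\log|\mathcal W|=o(\sqrt n),\qquad \log|\mathcal Q|=o(n),\qquad \varepsilon_{\mathcal Q}=o(1).$$
In particular, $\mathcal Q$ may consist of one independently trained estimate of $q^\star$ that converges arbitrarily slowly. Appendix B.3 shows that the condition on $\mathcal W$ is necessary for such an expansion to hold uniformly. It also shows that the term $\varepsilon_{\mathcal W}/\kappa$ in Theorem 1 is unavoidable.

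**Remark (infinite classes).** If $w^\star$ belongs to an infinite class, apply Theorem 1 to a uniform cover of radius $C/n$. The approximation term is then at most $27C/(\kappa n)$, and $\log|\mathcal W|$ becomes the metric entropy. For finite $\mathcal Z$ and $w^\star\le C$, this entropy is at most $|\mathcal Z|\log(n+1)$.

## 4 Proof of Theorem 1

We construct the estimator and prove its central inequality here. The proofs of Lemmas 5, 6, 8, 9 and 11 are in Appendix A. Theorems 2 and 4 are proved in Appendices B and C.

### 4.1 Preliminaries

It is convenient to view discounting as termination. Adjoin to $\mathcal Z$ a copy of $[0,1]$, whose elements we call *terminal points*. Given an observation $(z,r,s')$, define two auxiliary random points:

- The successor $z^+$ is the terminal point $r$ with probability $\kappa$. Otherwise it is $(s',a')$ with $a'\sim\pi(\cdot\mid s')$.
- The initial point $z^0$ is drawn independently from $\nu$.

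We write $\langle\cdot\rangle$ for the average over $(z^+,z^0)$ with the observation fixed. This average involves only known distributions. For a function $F$, we abbreviate $F(z)$, $F(z^+)$ and $F(z^0)$ as $F$, $F^+$ and $F^0$.

Every value function $q:\mathcal Z\to[0,1]$ is extended by $q(r)=r$ at terminal points. Set
$$\Delta=q^+-q,\qquad \delta=\langle\Delta\rangle=\kappa r+\gamma q(s',\pi)-q(z).$$
Then $|\delta|\le1$ and $\delta^2\le\langle\Delta^2\rangle$.

**Lemma 5.** For every bounded $F$ on the extended space,
$$\mathbb E_d\langle F-F^+\rangle=\kappa\,\mathbb E_\nu F-\kappa\,\mathbb E_dF(r).$$
In particular, $\mathbb E_d\,\delta=\kappa(J-\mathbb E_\nu q)$. Moreover, for every $w\in\mathcal W$ and every bounded function $G$ of an observation,
$$\big|\mathbb E[w(z)G]-\mathbb E_dG\big|\le\|G\|_\infty\|w\mu-d\|_1.$$

**Lemma 6.** Let $\eta>0$. Suppose that an adapted sequence satisfies $|\eta\ell_t|\le1/2$ and $\prod_{t=1}^n(1+\eta\ell_t)\le B$ almost surely, for a constant $B$. Then
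$$\Gamma=\sum_{t=1}^n\big(\mathbb E_t\ell_t-2\eta\,\mathbb E_t\ell_t^2\big)$$
satisfies $\mathbb Ee^{\eta\Gamma}\le B$. Consequently $\mathbb E\Gamma\le\eta^{-1}\log B$, and $\Gamma\le\eta^{-1}\log(B/\beta)$ with probability at least $1-\beta$.

**Lemma 7 (Freedman, 1975).** Let $X_t$ be martingale differences with $|X_t|\le b$. For all $v,x>0$,
$$\Pr\Big(\Big|\sum_tX_t\Big|>\sqrt{2vx}+\tfrac23bx\ \text{ and }\ \sum_t\mathbb E_tX_t^2\le v\Big)\le2e^{-x}.$$

### 4.2 Constructing the forecasts

We maintain positive weights $p$ on two kinds of experts.

- *Ratio experts* are pairs $(w,\sigma)$ with $w\in\mathcal W$ and $\sigma\in\{-1,+1\}$. Each has initial weight $1/(4|\mathcal W|)$.
- *Value experts* are pairs $(w,f)$ with $w\in\mathcal W$ and $f\in\mathcal Q\cup\{\circ\}$. The extra label $\circ$ represents the zero function. The initial weight is $1/(4|\mathcal W|)$ for $f=\circ$ and $1/(4|\mathcal W||\mathcal Q|)$ for $f\in\mathcal Q$.

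The initial weights sum to at most one. Set $\lambda_\circ=1$, set $\lambda_f=\kappa$ for $f\in\mathcal Q$, and let $\eta=1/(1300C)$. Each round has three steps, and we suppress the round index when possible.

**Step 1: forecast the ratio.** Let $\bar p$ be the probability vector on $\mathcal W$ proportional to $p(w,+1)+p(w,-1)$. Take $\hat w$ and $(g_w)$ from the following lemma.

**Lemma 8.** There are functions $\hat w:\mathcal Z\to[0,C]$ and $g_w:\mathcal Z\to[-1,1]$, jointly measurable in $\bar p$ and $z$, such that at every point
$$\hat w-w=(\hat w+w)g_w\ \ \text{for all }w\in\mathcal W,\qquad \sum_w\bar p_w(2g_w-g_w^2)=0. \tag{2}$$

Thus $g_w$ is the relative error of $\hat w$ against $w$. Extend it by zero at terminal points, and put $\psi_w=(\hat w+w)g_w^2$ on $\mathcal Z$.

**Step 2: forecast the value.** At each point of $\mathcal Z$, regard
$$c_{w,\sigma}=\sigma(\hat w-w)-2\psi_wq,\qquad c_{w,f}=\lambda_f\,w\,(f-q)$$
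as functions of a number $q$. Their weighted sum over all experts has the form $\sum_ip_ic_i=u_0-u_1q$ with $u_1\ge0$. Let the forecast $q$ at this point be the smallest maximizer of $u_0q-u_1q^2/2$ on $[0,1]$. First-order optimality gives
$$\Big(\sum_ip_ic_i\Big)(y-q)\le0\qquad\text{for all }y\in[0,1]. \tag{3}$$

**Step 3: update.** Put $U_w=(2g_w-g_w^2)(2-q^2)$. On seeing the next observation, compute the scores
$$\ell_{w,\sigma}=c_{w,\sigma}\,\delta+\hat w\,\langle U_w-U_w^+\rangle-\kappa\langle U_w^0\rangle,\qquad \ell_{w,f}=c_{w,f}\,\delta. \tag{4}$$
Replace each weight $p_i$ by $p_i(1+\eta\ell_i)$.

The functions $\hat w_t$ and $q_t$ depend only on the first $t-1$ observations. The estimator is
$$\hat J=\frac1n\sum_{t=1}^n\Big(\mathbb E_\nu q_t+\kappa^{-1}\hat w_t(z_t)\,\delta_t\Big).$$

**Lemma 9.** All scores satisfy $|\ell_i|\le17C$, and the total weight never increases. Hence Lemma 6 applies to each expert, with $B$ the reciprocal of its initial weight.

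### 4.3 Core part of the upper bound

Fix $w\in\mathcal W$ with $\|w\mu-d\|_1=\varepsilon:=\varepsilon_{\mathcal W}$, and drop the subscript $w$ from $g$, $\psi$ and $U$. Define
$$b_t=\mathbb E_t[\hat w_t\delta_t]-\mathbb E_d\,\delta_t,$$
where $\mathbb E_d$ holds the forecasts fixed. By Lemma 5,
$$\kappa n(\hat J-J)=\sum_tb_t+\sum_t\big(\hat w_t\delta_t-\mathbb E_t[\hat w_t\delta_t]\big). \tag{5}$$

Write $m=\hat w(z)+w(z)\le2C$, and define the energy of an observation as
$$D=\big\langle\,mg^2\Delta^2+m(g-g^+)^2+2\kappa(g^0)^2\,\big\rangle.$$
Since $\hat w-w=mg$, we have
$$(\hat w-w)^2\delta^2\le2CD. \tag{6}$$

**Lemma 10.** In every round and for both signs $\sigma$,
$$\mathbb E_t\ell_{w,\sigma}\ge\sigma b_t+\mathbb E_tD-9\varepsilon,\qquad \ell_{w,\sigma}^2\le308\,CD.$$

*Proof.* Let $k=2-q^2\in[1,2]$, so that $U=(2g-g^2)k$. Introduce the companion function $V=(-2g-g^2)k$. Both $U$ and $V$ take values in $[-6,2]$ and vanish at terminal points.

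For every real $y$, (2) gives
$$\hat w\,(2y-y^2)+w\,(-2y-y^2)=m(2gy-y^2)=\psi-m(g-y)^2.$$
Take $y=g$ and multiply by $k$. Then take $y=g^+$ and multiply by $k^+$. Subtracting the two identities gives
$$\hat w\,(U-U^+)+w\,(V-V^+)=\psi(k-k^+)+mk^+(g-g^+)^2.$$
We also have $k-k^+=\Delta^2+2q\Delta$ and $U^0+V^0=-2k^0(g^0)^2$.

Let $R=w\langle V-V^+\rangle-\kappa\langle V^0\rangle$. When we add $R$ to (4), the terms $\pm2\psi q\delta$ cancel, leaving
$$\begin{aligned}\ell_{w,\sigma}+R&=\sigma(\hat w-w)\delta+\big\langle\psi\Delta^2+mk^+(g-g^+)^2+2\kappa k^0(g^0)^2\big\rangle\\&\ge\sigma(\hat w-w)\delta+D.\end{aligned}$$
By Lemma 5, $\mathbb E_d\langle V-V^+\rangle=\kappa\langle V^0\rangle$, and therefore $|\mathbb E_tR|\le8\varepsilon$. The same lemma gives $|\mathbb E_t[(\hat w-w)\delta]-b_t|\le\varepsilon$. This proves the first claim.

For the second claim, note that on $[-1,1]$ the map $y\mapsto2y-y^2$ is 4-Lipschitz and has absolute value at most $3|y|$. Since $|k-k^+|\le2|\Delta|$, we obtain
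$$|U-U^+|\le6|g\Delta|+8|g-g^+|,\qquad |U^0|\le6|g^0|.$$
Moreover $|c_{w,\sigma}|\le3m|g|$ and $\hat w\le m$. Hence
$$|\ell_{w,\sigma}|\le\big\langle\,9m|g\Delta|+8m|g-g^+|+6\kappa|g^0|\,\big\rangle.$$
Jensen's inequality and Cauchy–Schwarz give $\ell_{w,\sigma}^2\le(145m+18\kappa)D\le308CD$. ∎

Because $2\eta\cdot308C\le1/2$, Lemma 10 implies
$$\mathbb E_t\ell_{w,\sigma}-2\eta\,\mathbb E_t\ell_{w,\sigma}^2\ge\sigma b_t+\tfrac12\mathbb E_tD-9\varepsilon. \tag{7}$$

### 4.4 Controlling the variance

The expert $(w,\circ)$ forces the forecasts to obey a law of total variance, even when they are far from $q^\star$.

**Lemma 11.** In every round,
$$\mathbb E_t\ell_{w,\circ}-2\eta\,\mathbb E_t\ell_{w,\circ}^2\ge\tfrac14\mathbb E_t\big[w\langle\Delta^2\rangle\big]-\tfrac12(\kappa+\varepsilon).$$

We can now finish the proof of Theorem 1. Set
$$\beta=\xi/5,\qquad x=\log(1/\beta),\qquad \Lambda=9n\varepsilon+\eta^{-1}\log(4|\mathcal W|/\beta).$$
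Apply Lemma 6 to the experts $(w,+1)$, $(w,-1)$ and $(w,\circ)$. By (7) and Lemma 11, with probability at least $1-3\beta$,
$$\Big|\sum_tb_t\Big|+\frac12\sum_t\mathbb E_tD_t\le\Lambda,\qquad \sum_t\mathbb E_t\big[w\langle\Delta_t^2\rangle\big]\le2\kappa n+4\Lambda.$$

By (6), $\hat w^2\delta^2\le2Cw\langle\Delta^2\rangle+4CD$. On the event above, it follows that
$$\sum_t\mathbb E_t[\hat w_t^2\delta_t^2]\le v:=5C\kappa n+16C\Lambda.$$
The martingale differences in (5) are bounded by $2C$. Lemma 7 therefore shows that, with probability at least $1-5\beta$,
$$\kappa n|\hat J-J|\le\Lambda+\sqrt{2vx}+2Cx\le\sqrt{10C\kappa nx}+2\Lambda+10Cx.$$
The last step uses $\sqrt{32C\Lambda x}\le\Lambda+8Cx$. Since $10Cx\le\Lambda$, dividing by $\kappa n$ proves the theorem. ∎

## 5 Conclusion

Under realizability, the minimax rate of off-policy evaluation depends only on the effective sample size $(1-\gamma)n/C$ and the size of the ratio class. The latter enters only at second order. A model for the value function serves to attain the efficient variance, but does not change the worst-case rate.

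Two questions remain. Our estimator keeps a weight for every candidate function, so an implementation through optimization oracles would be useful. Also, the lower bound uses independent transitions and a data distribution that covers states the target policy never visits. It does not determine the rate when complete trajectories are observed.

## Appendix A. Omitted proofs for Theorem 1

### A.1 Proof of Lemma 5

The definition of $d$ gives $d=\kappa\nu+\gamma dP^\pi$. Hence
$$\mathbb E_d\langle F^+\rangle=\gamma\,\mathbb E_{dP^\pi}F+\kappa\,\mathbb E_dF(r)=\mathbb E_dF(z)-\kappa\,\mathbb E_\nu F+\kappa\,\mathbb E_dF(r).$$
This is the first claim. Taking $F=q$ gives the second. For the third, integrate $\mathbb E[G\mid z]$ against the signed measure $w\mu-d$. ∎

### A.2 Proof of Lemma 6

For $|y|\le1/2$ we have $(1+y)^{-1}\le1-y+2y^2$. Thus
$$\mathbb E_t\big[(1+\eta\ell_t)^{-1}\big]\le\exp\big(-\eta\,\mathbb E_t\ell_t+2\eta^2\,\mathbb E_t\ell_t^2\big).$$
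It follows that $e^{\eta\Gamma}/\prod_t(1+\eta\ell_t)$ is the final value of a nonnegative supermartingale started at one. Its denominator is at most $B$, so $\mathbb Ee^{\eta\Gamma}\le B$. Jensen's and Markov's inequalities give the remaining claims. ∎

### A.3 Proof of Lemma 8

Fix $z$. The second equation in (2) is equivalent to $\sum_w\bar p_w(1-g_w)^2=1$. Let $\omega$ be the $\bar p$-mass of $\{w:w(z)>0\}$.

Suppose that $\omega>1/4$. The function
$$\Phi(u)=\sum_w\bar p_w\Big(\frac{2w(z)}{u+w(z)}\Big)^2,\qquad u>0,$$
is continuous and strictly decreasing, with $\Phi(0+)=4\omega>1$ and $\Phi(C)\le1$. Let $\hat w(z)\in(0,C]$ be the unique solution of $\Phi(u)=1$, and put $g_w=(\hat w-w)/(\hat w+w)$. Both equations in (2) hold.

Suppose that $\omega\le1/4$. Put $\hat w(z)=0$ and
$$g_w(z)=\begin{cases}-1,&w(z)>0,\\[2pt] 1-\sqrt{(1-4\omega)/(1-\omega)},&w(z)=0.\end{cases}$$
The first equation in (2) holds in both cases. Also $\sum_w\bar p_w(1-g_w)^2=4\omega+(1-4\omega)=1$.

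Measurability follows from these formulas and the monotonicity of $\Phi$. ∎

### A.4 Proof of Lemma 9

We have $|c_{w,f}|\le C$, $|c_{w,\sigma}|\le3|\hat w-w|\le3C$, and $U_w\in[-6,2]$. Every score is therefore at most $3C+8C+6\le17C$ in absolute value. In particular $|\eta\ell_i|\le1/2$, and the weights stay positive.

The factor $2-q^2$ does not depend on $w$, so (2) gives $\sum_w\bar p_wU_w=0$ at every point. The terms involving $U_w$ thus vanish from the weighted sum of scores, and
$$\sum_ip_i\ell_i=\Big(\sum_ip_ic_i\Big)\delta\le0.$$
The inequality is (3) with $y=\kappa r+\gamma q(s',\pi)$. So the total weight never increases. Each final weight is at most one, which bounds $\prod_t(1+\eta\ell_{i,t})$ by the reciprocal of the initial weight. ∎

### A.5 Proof of Lemma 11

We have
$$\ell_{w,\circ}=-wq\delta=\tfrac12w\langle\Delta^2\rangle-\tfrac12w\big\langle(q^+)^2-q^2\big\rangle.$$
Lemma 5 with $F=q^2$ gives
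$$\mathbb E_t\big[w\langle(q^+)^2-q^2\rangle\big]\le\kappa\,\mathbb E_dr^2-\kappa\,\mathbb E_\nu q^2+\varepsilon\le\kappa+\varepsilon.$$
The claim follows because $\ell_{w,\circ}^2\le Cw\langle\Delta^2\rangle$ and $2\eta C\le1/4$. ∎

## Appendix B. Proof of Theorem 2

We give one family for each term of the rate. Using the family with the larger bound proves the theorem. All processes have a single action, so we identify $z$ with the state.

We use two standard facts. First, $\mathrm{TV}\le\frac12\sqrt{\chi^2}$. Second, consider two mixtures of sample laws at total variation distance at most $1/2$. Suppose that $J$ is constant over the components of each mixture, and that the two values differ by $2\alpha$. Then every estimator errs by at least $\alpha$ with probability at least $1/4$ under some component. Indeed, rounding the estimate to the nearer value gives a test, and its two error probabilities sum to at least $1/2$.

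### B.1 The term $C\log N/(\kappa n)$

Let $K=\lfloor N/2\rfloor$ and
$$\tau=\min\Big\{1,\ \frac{3C\log(1+K/4)}{7\kappa n}\Big\},\qquad \rho=\frac{\kappa\tau}C\le\frac18.$$

**The processes.** The states are a start state $o$, the cube $\mathcal X=\{-1,1\}^K$, and three absorbing states $y_0,y_1,y_*$. The initial law gives mass $\tau$ to $o$ and mass $1-\tau$ to $y_0$. The data distribution is uniform within $\mathcal X$, with
$$\mu(o)=\rho,\quad \mu(\mathcal X)=2\rho,\quad \mu(y_0)=\mu(y_1)=\frac{1-3\rho}2,\quad \mu(y_*)=0.$$

Models are indexed by $(\theta,j)\in\{0,1\}\times\{1,\dots,K\}$. The reward is $1$ at $y_1$, is $\theta$ at $y_*$, and is $0$ elsewhere. For $x\in\mathcal X$ and $y\in\{y_0,y_1,y_*\}$, set
$$P_{\theta,j}(x\mid o)=2^{-K}(1+x_j),$$
$$P_{\theta,j}(y\mid x)=\tfrac13\Big(1+x_j\big(\mathbf 1\{y=y_\theta\}-\mathbf 1\{y=y_*\}\big)\Big).$$

**Value realizability.** The sign $x_j$ moves probability between $y_\theta$ and $y_*$, which have the same value $\theta$. Therefore
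$$q^\star(x)=\frac{\gamma(1+\theta)}3,\qquad q^\star(o)=\frac{\gamma^2(1+\theta)}3,\qquad J=\frac{\tau\gamma^2(1+\theta)}3.$$
The value function depends only on $\theta$, so two functions suffice for $\mathcal Q$. The two values of $J$ differ by at least $\tau/12$.

**Ratio realizability.** The process visits only cube points with $x_j=1$, and these never lead to $y_*$. Thus $d(y_*)=0$, and we may set $w^\star(y_*)=0$. Since $d(o)=\kappa\tau$ and $d(\mathcal X)=\kappa\gamma\tau$,
$$w^\star(o)=C,\qquad w^\star(x)=\gamma C\,\mathbf 1\{x_j=1\}.$$
At $y_0$ and $y_1$ the ratio is at most $16/5\le C$. Let $\mathcal W$ consist of these ratios. There are at most $2K\le N$ of them.

**Indistinguishability.** Let $\mathbb P_0$ be the law of one observation when the terms involving $x_j$ are deleted from the transitions. It does not depend on $\theta$, because the reward at $y_*$ is never observed.

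The likelihood ratio of model $(\theta,j)$ with respect to $\mathbb P_0$ is $1+h_{\theta,j}$, where
$$h_{\theta,j}=\begin{cases}x_j&\text{on a transition }o\to x,\\ x_j\big(\mathbf 1\{y=y_\theta\}-\mathbf 1\{y=y_*\}\big)&\text{on a transition }x\to y,\\ 0&\text{otherwise.}\end{cases}$$
Under $\mathbb P_0$, the coordinates of $x$ are independent uniform signs, and $y$ is uniform and independent of $x$. Hence
$$\mathbb E_{\mathbb P_0}h_{\theta,j}=0,\qquad \mathbb E_{\mathbb P_0}[h_{\theta,j}h_{\theta,j'}]=\tfrac73\rho\,\mathbf 1\{j=j'\}.$$

Let $\bar{\mathbb P}_\theta$ be the average over $j$ of the laws of $n$ observations. By the choice of $\tau$,
$$\chi^2\big(\bar{\mathbb P}_\theta\,\|\,\mathbb P_0^{\otimes n}\big)=\frac{(1+7\rho/3)^n-1}K\le\frac14.$$
Each mixture is within total variation distance $1/4$ of $\mathbb P_0^{\otimes n}$, so the two are within $1/2$ of each other. Every estimator therefore errs by at least $\tau/24$ with probability at least $1/4$ in some model.

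Finally, $(1+K/4)^5\ge1+2K\ge N$. Thus $\tau\gtrsim\min\{1,C\log N/(\kappa n)\}$.

### B.2 The term $\sqrt{C/(\kappa n)}$

Keep only the states $o,y_0,y_1$, with the same rewards, and start at $o$. Let $\mu(o)=\kappa/C$, and split the remaining mass equally. For $\theta\in\{0,1\}$, move from $o$ to $y_1$ with probability $1/2+\theta\zeta$ and to $y_0$ otherwise, where
$$\zeta=\tfrac12\min\big\{1,\sqrt{C/(2\kappa n)}\big\}.$$
There are two value functions and two ratios, and both ratios are bounded by $C$.

For one observation, the $\chi^2$-divergence of model $1$ from model $0$ is $4\zeta^2\kappa/C\le1/(2n)$. For $n$ observations it is at most $e^{1/2}-1<1$, so the total variation distance is at most $1/2$. The values of $J$ differ by $\gamma\zeta\ge\zeta/2$. This completes the proof of Theorem 2. ∎

### B.3 Sharpness of the remaining conditions

**The efficiency threshold.** In the models of Section B.1, $\varphi_t$ vanishes unless $z_t\in\mathcal X$. Hence
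$$\mathbb E\varphi_t^2\le C\,d(\mathcal X)/\kappa^2\le C\tau/\kappa.$$
Fix $C\ge4$ and $\gamma\ge1/2$, and take $\log N$ of order $\sqrt n$. Then $\tau$ is of order $n^{-1/2}$, so $n^{-1/2}\sum_t\varphi_t\to0$ in $L^2$, uniformly over the family. Yet the worst-case expected error of every estimator is at least $\tau/96$. No estimator can therefore have a uniformly $o(n^{-1/2})$ remainder, even with $|\mathcal Q|=2$. Enlarging $\mathcal W$ preserves this conclusion.

**The approximation term.** Let $\gamma\ge1/2$, $C\ge2$ and $\varepsilon>0$. Use the states $o,y_0,y_1$ with $\mu(y_0)=\mu(y_1)=1/2$. Start at $o$ with probability $\tau=\min\{1,\varepsilon/\kappa\}$ and at $y_0$ otherwise. In model $\theta$, the state $o$ leads to $y_\theta$.

Let $\mathcal W$ contain the two functions that equal $d/\mu$ on $\{y_0,y_1\}$ and vanish at $o$. Then $\varepsilon_{\mathcal W}=\kappa\tau\le\varepsilon$ in both models. The two data laws are identical, while the values differ by $\gamma\tau$. Thus an error of order $\min\{1,\varepsilon/\kappa\}$ is unavoidable.

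## Appendix C. Proof of Theorem 4

Use the notation of Section 4.3 with $w=w^\star$ and $\varepsilon=0$. Apply Lemma 6 and (7) to both signs, add the two exponential moment bounds, and use Jensen's inequality. This gives
$$\mathbb E\Big[\Big|\sum_tb_t\Big|+\frac12\sum_t\mathbb E_tD_t\Big]\le\eta^{-1}\log(8|\mathcal W|). \tag{8}$$

**Accuracy of the value forecasts.** In a given round, let $e=q-q^\star$, which vanishes at terminal points. Define
$$T=\mathbb E_d\big\langle(e^+-e)^2\big\rangle.$$
Termination has probability $\kappa$, so $T\ge\kappa\,\mathbb E_de^2$.

Let $\delta^\star$ be the residual $\delta$ computed with $q^\star$. Then $\delta=\delta^\star+\langle e^+-e\rangle$, and the Bellman equation gives $\mathbb E[\delta^\star\mid z]=0$. By Lemma 5 with $F=e^2$,
$$-\mathbb E_d[e\delta]=\tfrac12T+\tfrac12\mathbb E_d\big\langle e^2-(e^+)^2\big\rangle=\tfrac12T+\tfrac\kappa2\,\mathbb E_\nu e^2\ge\tfrac12T.$$

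Choose $f\in\mathcal Q$ attaining $\varepsilon_{\mathcal Q}$. Its score is $\ell_{w,f}=\kappa w\,(f-q^\star-e)\,\delta$. Therefore
$$\mathbb E_t\ell_{w,f}\ge\tfrac\kappa2T-\kappa\varepsilon_{\mathcal Q},$$
$$\mathbb E_t\ell_{w,f}^2\le2\kappa^2C\big(\mathbb E_de^2+\varepsilon_{\mathcal Q}\big)\le2\kappa C\,(T+\varepsilon_{\mathcal Q}).$$
Since $4\eta C\le1/4$, we get $\mathbb E_t\ell_{w,f}-2\eta\,\mathbb E_t\ell_{w,f}^2\ge\kappa T/4-2\kappa\varepsilon_{\mathcal Q}$. Lemma 6 now yields
$$\mathbb E\sum_tT_t\le8n\varepsilon_{\mathcal Q}+\frac{4\log(4|\mathcal W||\mathcal Q|)}{\eta\kappa}. \tag{9}$$

**The remainder.** Let $Y_t=\hat w_t\delta_t-w\delta_t^\star$. Because $\kappa\varphi_t=w\delta_t^\star$ has conditional mean zero, (5) gives
$$\kappa n\Big(\hat J-J-\frac1n\sum_t\varphi_t\Big)=\sum_tb_t+\sum_t(Y_t-\mathbb E_tY_t). \tag{10}$$
We have $Y=(\hat w-w)\delta+w\langle e^+-e\rangle$. By (6), it follows that $\mathbb E_tY_t^2\le4C\,\mathbb E_tD_t+2CT_t$. Orthogonality of martingale differences, together with (8) and (9), gives
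$$\mathbb E\Big(\sum_t(Y_t-\mathbb E_tY_t)\Big)^2\lesssim\frac{C^2\log(2|\mathcal W||\mathcal Q|)}\kappa+Cn\,\varepsilon_{\mathcal Q}.$$
Take the expected absolute value in (10). Bound the first sum by (8) and the second by the square root of the last display. Dividing by $\kappa n$ proves the theorem. ∎
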